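# Subjective Distortion: Universal Tightness Sets and the Absence of a General Finite-Letter Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the distortion of each reproduction symbol depends on the preceding one. We determine the sets of distortion levels on which the single-letter outer bound for an i.i.d. source can be tight. For finite alphabets and rational data, such a set is effectively closed: an algorithm can list open intervals that exhaust its complement. Conversely, for one fixed six-letter source, every effectively closed subset of $[0,1/2]$ that contains the zero-rate point $1/2$ occurs. The distortion is a 0–1 loss plus an arbitrarily small switching cost, on a finite action alphabet that depends on the set. A similar statement holds for a fair coin, with a different explicit bound. As a consequence, there are individual instances whose rate-distortion function has no formula in finitely many random variables with bounded alphabets. There is also an instance for which no algorithm decides at which rational distortions the outer bound is tight.

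## I. Introduction

Picture a cell that commits at every moment to one of many metabolic programs. It loses fitness when the program does not match the available nutrient, and also when it makes certain changes of program. If several programs make equally good use of its limited information, a cell with foresight may be able to avoid every costly change. For which levels of performance is this possible? Can the number of bits that the cell needs be written as a formula?

Abin, Gohari and Eckford [1] cast such questions as a rate-distortion problem with an i.i.d. source and a *subjective* distortion $d(x_i,y_i,y_{i-1})$. Related context-dependent criteria appear in [2], [3]. The inner bounds in [1] use Markov and memoryless test channels. One of its outer bounds, $\mathtt R_{O_1}$, lets the decoder choose the previous action freely, so $R(D)=\mathtt R_{O_1}(D)$ means that memory costs no rate. The exact tradeoff, and the conditions under which the bounds are tight, were left open.

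Whether single-letter formulas must exist is an old question [4]. Elkouss and Pérez-García [5] showed that no algorithm approximates the capacity of all finite-state channels, and Agarwal [6] deduced that a certain family of channels has no common finite-letter formula. That argument is unavailable here, because $R(D)$ can be approximated (Remark 1). Exact thresholds for feedback capacity are treated in [7]. Li [8] showed that formulas with unbounded auxiliary alphabets can express very general capacity regions, so a negative result needs some restriction on formulas. O-minimality, which we use to handle bounded alphabets, is applied to a capacity problem in [9].

Our main contribution is a characterization of the sets on which $R=\mathtt R_{O_1}$. For finite rational instances these sets are effectively closed. For one fixed source, every effectively closed set of distortions that includes the zero-rate point occurs. Memory can be free exactly on a Cantor set, or exactly beyond a noncomputable threshold. It follows that the problem of [1] has no general finite-letter solution, even if the formula may be tailored to the instance.

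Several ingredients are classical. Testing the Shannon lower bound by inverting a noise channel goes back to [10], [11]. Diophantine equations have long been encoded in counting automata [12], and characterizing a class of invariants by computability follows the example of [13]. The new step is Proposition 1, which makes the task of imitating a *memoryless* source enforce an infinite family of polynomial inequalities.

Section II fixes the model, and Section III states the results. Section IV gives the construction and Section V two examples. The longer proofs are in the Appendix.

## II. Problem Setup

### A. Setting

Alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. An *instance* is a source law $p_X$, an action alphabet $\mathcal Y$ and a function $d:\mathcal X\times\mathcal Y\times\mathcal Y\to\mathbb R$. It is *rational* if $p_X$ and $d$ take rational values.

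As in [1], an encoder maps the i.i.d. word $X^n$ to one of $2^{\lfloor nR\rfloor}$ messages, and a decoder maps the message to $Y^n$. The initial action $Y_0$ is fixed. The pair $(R,D)$ is achievable if some sequence of codes has
$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,d(X_i,Y_i,Y_{i-1})\le D .$$
The infimum of the achievable rates is $R(D)$, with $\inf\emptyset=\infty$.

### B. Outer bounds via relaxation

For $N\ge1$, let
$$\mathtt R_{O_N}(D)=\frac1N\min I(X^N;Y_0,Y^N).$$
The minimum is over test channels from $X^N$ to $(Y_0,Y^N)$ with $\sum_{i=1}^N\mathbb E\,d(X_i,Y_i,Y_{i-1})\le ND$. The cases $N=1,2$ are the relaxation bounds of [1]. Put $\mathtt d=\max[d(x,y,z)-d(x,y,z')]$.

**Lemma 1.** *The function $R$ is right-continuous, and*
$$R(D+\mathtt d/N)\le \mathtt R_{O_N}(D)\le R(D).$$
*In particular, $R=\sup_N\mathtt R_{O_N}$.*

*Proof.* See Appendix A. ∎

*Remark 1.* Lemma 1 places $R(D)$ between $\mathtt R_{O_N}(D)$ and $\mathtt R_{O_N}(D-\mathtt d/N)$. Since $R$ is convex [1], both converge to $R(D)$ when $D$ exceeds the least achievable distortion. For rational instances, $R$ can therefore be computed there to any accuracy.

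**Definition 1.** Let $D_0=\mathbb E\min_{y,y'}d(X,y,y')$. The *tightness set* of an instance is
$$\mathcal T=\{D\ge D_0: R(D)=\mathtt R_{O_1}(D)\}.$$

### C. Effective sets and finite-letter formulas

**Definition 2.** A subset of $\mathbb R$ is *effectively open* if it is the union of a recursively enumerable family of open intervals with rational endpoints. Its complement is *effectively closed*.

**Definition 3.** A function has a *finite-letter formula* on an interval if its graph over that interval is first-order definable from $+,\times,<,\exp$ and arbitrary real constants.

Definition 3 covers every expression built from finitely many random variables with specified finite alphabets. The expression may use entropies, expectations, Markov and other polynomial constraints, convex envelopes, and any finite nesting of infima and suprema. All single-letter bounds in [1] are of this kind. Auxiliary variables with unbounded alphabets are not covered.

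We use Wilkie's theorem [14]: *every subset of $\mathbb R$ definable in this way is a finite union of points and intervals.*

## III. Tightness of the Outer Bound

### A. A necessary condition

**Theorem 1.** *The tightness set of every rational instance is effectively closed.*

*Proof.* See Appendix A. ∎

### B. Universality for a six-letter source

Let $X=(A,S)$ have independent components. The letter $A$ takes the values $0,1,2$ with probabilities $\frac14,\frac14,\frac12$, and $S$ is a fair bit.

In a *guessing instance*, each action $y$ carries two guesses $a_0(y),a_1(y)\in\{0,1,2\}$, and $S$ selects the one that counts. Some moves $y'\to y$ are declared *free*. For a switching cost $c>0$,
$$d\big((a,s),y,y'\big)=\mathbf 1\{a\ne a_s(y)\}+c\,\mathbf 1\{y'\to y\text{ is not free}\}.\tag{1}$$
Like the example in [1, Sec. V], this is an error penalty plus a cost for certain changes of action. Define
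$$R_0(D)=\tfrac32-h(D)-D,\qquad 0\le D\le\tfrac12 .$$

**Theorem 2.** *Let $C\subseteq[0,\frac12]$ be effectively closed, with $\frac12\in C$. There is a guessing instance such that, for every $c>0$ and every $D\in[0,\frac12]$, we have $\mathtt R_{O_1}(D)=R_0(D)$ and*
$$R(D)=R_0(D)\iff D\in C .$$
*Its actions and free moves can be computed from a program that enumerates the complement of $C$.*

*Proof.* See Section IV-C. ∎

Together, Theorems 1 and 2 give an exact classification. A set $C\subseteq[0,\frac12]$ containing $\frac12$ equals $\mathcal T\cap[0,\frac12]$ for some rational instance if and only if it is effectively closed.

### C. Universality for a fair coin

For $0<t<1$, put $\epsilon_k=t^k/(1+t^k)$, and define a curve on $0<D<\frac12$ by
$$D=\frac{\epsilon_1+2\epsilon_2}{3},\qquad R_*(D)=\frac{2-h(\epsilon_1)-h(\epsilon_2)}{3}.\tag{2}$$

**Theorem 3.** *Let the source be a fair coin, and let $C$ be effectively closed. There is a finite action alphabet with a distortion function*
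$$d(x,y,y')=k(y)\,\mathbf 1\{x\ne s(y)\}+5\cdot\mathbf 1\{y'\to y\text{ is not free}\},$$
*where $k(y)\in\{0,1,2\}$ and $s(y)\in\{0,1\}$, such that $R(D)\ge R_*(D)$ for $0<D<\frac12$, with equality if and only if $D\in C$.*

*Proof.* See Appendix E. ∎

Here the reference curve $R_*$ is not $\mathtt R_{O_1}$. What matters below is that it is analytic and has a finite-letter formula.

### D. Consequences

**Corollary 1.** *For every $\varepsilon>0$ there is a rational instance, whose source may be a fair coin or the six-letter source, and a set $C\subset[0,\frac12]$ of measure greater than $\frac12-\varepsilon$, such that:*

1. *$R$ is not real-analytic at any point of $C\cap(0,\frac12)$.*
2. *$R$ has no finite-letter formula on any open subinterval of $(0,\frac12)$ that meets $C$. This includes every subinterval of length at least $\varepsilon$.*

*Proof.* Apply Theorem 2 or 3 to a Cantor set $C\ni\frac12$ of the required measure, formed by removing a computable sequence of rational intervals. If $R$ were analytic near a point of $C$, its difference from the reference curve would have a non-isolated zero. It would then vanish on an interval, whereas $C$ contains no interval. If $R$ had a formula on an open interval $I$ meeting $C$, then $C\cap I$ would be definable. This set is infinite and contains no interval, contrary to Wilkie's theorem. ∎

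**Corollary 2.** *For guessing instances with $c=1$:*

1. *There is one instance for which no algorithm decides, given a rational $D$, whether $R(D)=\mathtt R_{O_1}(D)$.*
2. *No algorithm decides, given an instance, whether $R(0)=\frac32$.*
3. *There is one instance with $\mathcal T=[\alpha,\infty)$, where $\alpha$ is not computable.*

*Proof.* Let $K\subseteq\{3,4,\dots\}$ be recursively enumerable but not recursive, and apply Theorem 2 three times. For 1), remove from $[0,\frac12]$ the intervals $|D-1/k|<1/(2k(k+1))$ with $k\in K$. For 2), remove $[0,\frac14)$ if a given machine halts, and nothing otherwise. For 3), take $C=[\alpha,\frac12]$ with $\alpha=\sum_{k\in K}2^{-k}$. ∎

*Remark 2.* The constructed instances have large action alphabets and rely on exact ties between actions. We make no claim about generic instances, and we do not determine $R(D)$ outside the tightness set.

## IV. The Construction

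The outer bound is tight when a random sequence of actions that uses only free moves can imitate the source through a certain backward channel. We express this as a system of linear equations with nonnegative unknowns, and then design the free moves so that the system tests whether $D\in C$.

### A. Imitation via tilings

Let $\Sigma=\{0,1,2\}$ and $\mathsf z=2$ for Theorem 2, or $\Sigma=\{0,1\}$ and $\mathsf z=1$ for Theorem 3. Fix $g>0$. A *symbol* is a letter of $\Sigma$ or one of two marks, $*$ and $\diamond$. We identify symbols with functions on $\Sigma$:
$$a=\mathbf 1_a,\qquad *=\mathbf 1_0+\mathbf 1_1,\qquad \diamond=\mathbf 1_0+g\,\mathbf 1_{\mathsf z}.$$
A word $u$ of symbols acts on words over $\Sigma$ of the same length by $u(x)=\prod_i u_i(x_i)$. It vanishes on words of other lengths.

A *block* is a word over $\Sigma$ in which $110$ occurs exactly once, at the end. A *tile* is a word of symbols that ends in $110$ and whose support consists of blocks. Neither notion depends on $g$.

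**Definition 4.** A set $\mathcal L$ of tiles is *solvable at $g$* if there are numbers $\lambda_T\ge0$ such that
$$\sum_{T\in\mathcal L}\lambda_T\,T(b)=1\quad\text{for every block }b.\tag{3}$$

Let $q$ be a law on $\Sigma$ with full support, and write $q(x)=\prod_iq(x_i)$. Each word $u$ of symbols defines a product law
$$\mu_u(x)=q(x)u(x)/\|u\|,\qquad \|u\|=\sum_xq(x)u(x).$$
Call $u$ *legal* if it is a contiguous part of a concatenation of tiles from $\mathcal L$.

**Lemma 2.** *The set $\mathcal L$ is solvable at $g$ if and only if, for every $N$, the law $q^{\otimes N}$ is a mixture of the laws $\mu_u$ over legal words $u$ of length $N$.*

*Proof.* See Appendix B. ∎

### B. Polynomial inequalities via tiles

**Proposition 1.** *Let $F_{-1},F_0,F_1$ be integer polynomials in $r$ variables, where $F_{-1}$ and $F_1$ have nonnegative coefficients. One can compute a regular language $\mathcal L$ of tiles that is solvable at $g>0$ if and only if*
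$$g^{-1}F_{-1}(\mathbf n)+F_0(\mathbf n)+gF_1(\mathbf n)\ge0\tag{4}$$
*for every nonzero vector $\mathbf n$ of nonnegative integers. When $\Sigma=\{0,1,2\}$, the language contains $2\cdots2110$ for every run of at least two 2s.*

*Proof.* See Appendix C. ∎

**Proposition 2.** *For every effectively open $\mathcal O\subseteq(0,\infty)$, the polynomials in Proposition 1 can be chosen, effectively, so that $\mathcal L$ is solvable at $g$ if and only if $g\notin\mathcal O$.*

*Proof.* Write $\mathcal O$ as the union of the intervals $(a/m,b/m)$ over a recursively enumerable set $\mathcal E$ of integer triples with $0\le a<b$ and $m\ge1$. By the Davis–Putnam–Robinson–Matiyasevich theorem [15], one can compute an integer polynomial $Q$ such that a triple of nonnegative integers lies in $\mathcal E$ if and only if $Q(a,b,m,\mathbf k)=0$ for some vector $\mathbf k$ of nonnegative integers. Take
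$$F_{-1}=ab,\qquad F_0=m(a+b)(Q^2-1),\qquad F_1=m^2 .$$
Where $Q\ne0$, all three values are nonnegative, so (4) holds. Where $Q=0$, inequality (4) reads $(mg-a)(mg-b)\ge0$, which says that $g\notin(a/m,b/m)$. ∎

### C. Tightness via imitation

For $0\le D\le\frac12$, let $K_D$ be the ternary symmetric channel with total error probability $D$. In a guessing instance, define the backward channel
$$W_D(a,s\mid y)=\tfrac12K_D\big(a\mid a_s(y)\big).$$
A sequence of actions is *free* if all moves within it are free.

**Lemma 3.** *In every guessing instance, $\mathtt R_{O_N}\ge R_0$ on $[0,\frac12]$ for all $N$. Moreover, $R(D)=R_0(D)$ if and only if, for every $N$, some law on free sequences of length $N$ produces the output $p_X^{\otimes N}$ through $W_D^{\otimes N}$.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* The matrix $K_D$ is invertible. The input law $q$ that it maps to the law of $A$ is
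$$q(0)=q(1)=\frac{1-2D}{4-6D},\qquad q(2)=\frac{1-D}{2-3D}.$$
For $D<\frac12$, set
$$g=\frac{q(0)}{q(2)}=\frac{1-2D}{2-2D}\in(0,\tfrac12].\tag{5}$$
Then $\mu_*$ is uniform on $\{0,1\}$, and $\mu_\diamond$ is uniform on $\{0,2\}$. Solving (5) gives $D=(1-2g)/(2-2g)$. The set
$$\mathcal O=\{g\in(0,1):(1-2g)/(2-2g)\notin C\}$$
is effectively open. Let $\mathcal L$ be the language that Proposition 2 assigns to it.

Take a finite automaton for $\mathcal L^*$ in which every edge lies on an accepting path. The labels of its paths are exactly the legal words. An action is an edge together with a pair of guesses, determined by the label of the edge as follows:

- A letter $a$ carries $(a,a)$.
- The mark $*$ carries $(0,1)$ or $(1,0)$.
- The mark $\diamond$ carries $(0,2)$ or $(2,0)$.

The move $y'\to y$ is free if the edge of $y$ starts where the edge of $y'$ ends. This instance does not depend on $D$.

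Let $D<\frac12$. If $y$ has label $\sigma$, the marginal of $W_D(\cdot\mid y)$ on $A$ is $\mu_\sigma K_D$. Suppose that a law on free sequences produces $p_X^{\otimes N}$. Discarding the bits $S_i$ and inverting $K_D^{\otimes N}$ expresses $q^{\otimes N}$ as a mixture of the $\mu_u$ over legal words.

Conversely, given such a mixture, lift each legal word to a path and order each pair of guesses by an independent fair coin. Averaged over the order, the output of a step labelled $\sigma$ is $\mu_\sigma K_D$ together with an independent fair bit. The output is therefore $p_X^{\otimes N}$. Lemmas 2 and 3 now give
$$R(D)=R_0(D)\iff\mathcal L\text{ is solvable at }g\iff D\in C .$$

For $D=\frac12$, the law $q$ is concentrated on the letter 2. Every run of 2s is legal, so Lemma 3 gives $R(\frac12)=R_0(\frac12)=0$.

Finally, the tile $22110$ shows that each pair $(a,a)$ is carried by an action with a free predecessor. Choose $Y_1$ among three such actions with law $q$, let $Y_0$ be its predecessor, and generate $X_1$ through $W_D$. This test channel has distortion $D$ and information $R_0(D)$. With Lemma 3, it gives $\mathtt R_{O_1}=R_0$. ∎

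## V. Examples

**Example 1 (isolated points of tightness).** This example needs no Diophantine representation. In Proposition 1, take one variable $k$ and
$$F_{-1}=1,\qquad F_0=-(2k+1),\qquad F_1=k(k+1).$$
Condition (4) becomes $(kg-1)((k+1)g-1)\ge0$ for all $k\ge1$. For $0<g\le\frac12$, it holds exactly when $1/g$ is an integer. By (5), the resulting guessing instance meets its outer bound on $[0,\frac12]$ exactly at
$$D=0,\ \tfrac14,\ \tfrac13,\ \tfrac38,\ \tfrac25,\ \dots,\ \tfrac12-\tfrac1{2j},\ \dots\quad\text{and}\quad D=\tfrac12 .$$

**Example 2 (the binary switching model).** Take the example of [1, Sec. V]: a fair coin, Hamming loss, and a cost $c$ for each move from action 0 to action 1. Our theorems do not cover it for a fixed $c$. A simpler argument shows that no finite-letter formula in the variables $(c,D)$ covers all $c$. It uses the least achievable distortion $D^*(c)$, which is the ground-state energy of a random-field Ising chain (compare [16]).

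Up to a telescoping term, each change of action costs $c/2$. Let $V_i(y)$ be the least cost of serving $X^i$ and then standing at action $y$. Then $V_i(1)-V_i(0)+c/2$ is a simple random walk clipped to $[0,c]$. At each step, $V_i(0)+V_i(1)$ grows by one minus the amount clipped.

For an integer $c=k$, the stationary law of the walk is uniform on $\{0,\dots,k\}$, so $D^*(k)=k/(2k+2)$. For $k<c<k+1$, the walk visits only the points $j$ and $c-j$ with $0\le j\le k$. The transitions between these labelled points do not depend on $c$, and the clipped amounts are affine in $c$. Since $D^*$ is Lipschitz, it interpolates linearly between its values at the integers.

The corners of $D^*$ are thus exactly the positive integers. A formula valid for all $c$ would define this set, contrary to Wilkie's theorem.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

Up to normalization, $\mathtt R_{O_N}$ is the classical rate-distortion function of the source $X^N$ with reproduction alphabet $\mathcal Y^{N+1}$. A code for the original problem gives a code for this one: supply each group of $N$ actions with the action that precedes it. Hence $\mathtt R_{O_N}\le R$.

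In the other direction, discard the extra actions from a classical code. This increases one term in each group by at most $\mathtt d$, and an incomplete final group contributes $O(1/n)$. Hence $R(D+\mathtt d/N)\le\mathtt R_{O_N}(D)$.

If $(R,D+\varepsilon)$ is achievable for every $\varepsilon>0$, a diagonal choice of codes shows that $(R,D)$ is achievable. This gives right-continuity, and letting $N\to\infty$ completes the proof of Lemma 1.

For Theorem 1 we use the classical dual representation [10]. The rate-distortion function of a finite source $P$ with distortion $\rho$ is the supremum of
$$-\beta D+\sum_xP(x)\log\lambda(x)$$
over $\beta\ge0$ and $\lambda>0$ such that $\sum_xP(x)\lambda(x)2^{-\beta\rho(x,y)}\le1$ for all $y$. The supremum is unchanged if $\beta$ and $\lambda$ are rational and the constraints are strict. By Lemma 1, $R$ is therefore the supremum of an enumerable family of affine functions $\alpha(D)$ with computable coefficients.

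For $D\ge D_0$, the value $\mathtt R_{O_1}(D)$ is the infimum of the mutual information $I(V)$ over rational test channels $V$ whose distortion is either less than $D$ or equal to $D_0$. So $D\notin\mathcal T$ if and only if $D<D_0$, or $\alpha(D)>I(V)$ for some $\alpha$ and some such $V$. For each pair $(\alpha,V)$, these conditions describe an effectively open set, uniformly in the pair. The complement of $\mathcal T$ is the union of these sets and $(-\infty,D_0)$. ∎

### B. Proof of Lemma 2

Two occurrences of $110$ cannot overlap. In a concatenation of blocks, the occurrences of $110$ are therefore exactly the ends of the blocks. An i.i.d. sequence with law $q$ splits into independent blocks, and each equals $b$ with probability $q(b)$. In particular, $\sum_bq(b)=1$.

Suppose that (3) holds, and put $\nu(T)=\lambda_T\|T\|$. Then
$$\sum_T\nu(T)\mu_T(b)=q(b)$$
for every block $b$. Summing over $b$ shows that $\nu$ is a probability law. Concatenate independent tiles with law $\nu$, and draw a letter from $\mu_\sigma$ at each symbol $\sigma$, independently. The result is a concatenation of independent blocks with law $q(b)$, so it is an i.i.d. sequence. Its first $N$ positions give the required mixture.

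For the converse, fix a block length $L$, and let $\nu$ be the mixing law for $N=L+3$. Let $b$ be a block of length $L$, and let $u$ be a legal word with $\mu_u(110\,b)>0$. Place $u$ inside a concatenation of tiles, and extend $110\,b$ to a word in the support of that concatenation. In the extended word, the occurrences of $110$ are exactly the ends of the tiles. Hence $u=110\,T$ for a tile $T\in\mathcal L$ of length $L$. It follows that
$$q(110)\,q(b)=\sum_T\nu(110\,T)\,\frac{q(b)T(b)}{\|T\|}.$$
Thus $\lambda_T=\nu(110\,T)/(q(110)\|T\|)$ solves (3) for all blocks of length $L$. Different lengths involve different tiles. ∎

### C. Proof of Proposition 1

*Step 1: counting with automata.* Let $\Gamma$ be the set of variables. For a nonempty word $w\in\Gamma^n$, let $F(w)$ be the value of a polynomial $F$ at the letter counts of $w$.

Write $F_0=F_0^+-F_0^-$, where both parts have nonnegative coefficients. Express each of $F_{-1},F_0^+,F_0^-,F_1$ as a sum of at most $M$ monomials of degree at most $\Delta$, with coefficient one and repetitions allowed. Put $\Omega=\{1,\dots,M\}\times\{0,1\}^\Delta$. A word $\omega\in\Omega^n$ consists of an index track and $\Delta$ binary tracks.

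For each of the four polynomials, accept $(w,\omega)$ when the following conditions hold:

- The index track is constant and names a monomial $\xi_1\cdots\xi_j$ of the polynomial.
- For $i\le j$, binary track $i$ contains a single 1, at a position where $w$ has the letter $\xi_i$.
- The other binary tracks are zero.

This is a regular language over $\Gamma\times\Omega$. The number of accepted $\omega$ is the value of the polynomial at $w$. Complementing the language for $F_0^-$, we obtain regular languages $\mathcal A_1,\dots,\mathcal A_4$ with the counts $N_i=\#\{\omega:(w,\omega)\in\mathcal A_i\}$ listed below. The remaining columns are used in Step 3.

| $i$ | $N_i$ | $\tau_i$ | $\tilde\tau_i$ | $\gamma_i$ |
|---|---|---|---|---|
| 1 | $F_{-1}(w)$ | $\mathsf z\mathsf z$ | $\diamond\mathsf z$ | $1/g$ |
| 2 | $F_0^+(w)$ | $0\mathsf z$ | $0\mathsf z$ | $1$ |
| 3 | $\lvert\Omega\rvert^n-F_0^-(w)$ | $0\mathsf z$ | $0\mathsf z$ | $1$ |
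| 4 | $F_1(w)$ | $00$ | $0\diamond$ | $g$ |

The support of $\tilde\tau_i$ is $\{\tau_i,0\mathsf z\}$, and $\gamma_i=\tilde\tau_i(0\mathsf z)/\tilde\tau_i(\tau_i)$. Inequality (4) at the letter counts of $w$ is equivalent to
$$\sum_{i=1}^4\gamma_iN_i\ge|\Omega|^n.\tag{6}$$

*Step 2: coded blocks.* Consider tuples $(\tau,e,f,w,v)$ with $n\ge1$ and
$$\tau\in\{0,\mathsf z\}^2,\quad e\in\{0,1\},\quad f\in\{0,1\}^4,\quad w\in\Gamma^n,\quad v\in(\{0,1\}^\Omega)^n .$$
Write out $\tau,e,f,w_1,v_1,\dots,w_n,v_n$, using a fixed-length binary code for $\Gamma$. Insert a 0 after every character, and append $110$. The result is a block. When some entries are marks, the same rule produces a tile.

Let $f_i$ be the $i$th unit vector in $\{0,1\}^4$. Let $\langle\omega\rangle$ be the value of $v$ in which $v_j$ is the unit vector indexed by $\omega_j$. A superscript $*$ means that every 1 is replaced by $*$.

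*Step 3: the tiles.* For all $w\in\Gamma^n$, $\omega\in\Omega^n$ and $i\in\{1,2,3,4\}$, include the following tiles, where $w$ is suppressed in the names:
$$U_i=(\tau_i,1,f_i,w,*\cdots*),\qquad E_{i,\omega}=(\tau_i,*,f_i,w,\langle\omega\rangle),$$
$$T_{i,\omega}=\begin{cases}(\tilde\tau_i,0,f_i^*,w,\langle\omega\rangle^*)&\text{if }(w,\omega)\in\mathcal A_i,\\[2pt](\tau_i,0,f_i,w,\langle\omega\rangle^*)&\text{otherwise.}\end{cases}$$
In the first case we call $T_{i,\omega}$ *accepting*.

Declare the following blocks to be *forced*: all blocks $(\tau_i,e,f_i,w,\langle\omega\rangle)$ with $e\in\{0,1\}$, and, for each $w$, the *hub* $(0\mathsf z,0,0000,w,0\cdots0)$. Add every block that is not forced as a tile by itself.

The resulting language $\mathcal L$ is regular, because $w$ and $v$ are interleaved and each $\mathcal A_i$ is regular. A block that begins with $22$ is not coded, so it belongs to $\mathcal L$.

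Call $\lambda_TT(b)$ the *load* of $T$ on $b$. A single-block tile can make up any deficit on its block. So (3) is solvable if and only if the tiles $U,E,T$ can be weighted to give total load exactly 1 on forced blocks and at most 1 on the others. Different words $w$ involve disjoint sets of blocks, so we fix $w$ and show that such weights exist if and only if (6) holds.

*Step 4: necessity.* Let $u_i$ be the weight of $U_i$. The forced block $(\tau_i,1,f_i,w,\langle\omega\rangle)$ lies only in $U_i$ and $E_{i,\omega}$. Hence $E_{i,\omega}$ has weight $1-u_i$.

The forced block $(\tau_i,0,f_i,w,\langle\omega\rangle)$ lies only in $E_{i,\omega}$ and $T_{i,\omega}$, because $\langle\omega\rangle$ is in the support of $\langle\omega'\rangle^*$ only when $\omega'=\omega$. Hence $T_{i,\omega}$ puts load $u_i$ on this block, and on every block in its support with first field $\tau_i$. If it is accepting, it puts load $\gamma_iu_i$ on every block in its support with first field $0\mathsf z$.

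For fixed $i$, all $|\Omega|^n$ tiles $T_{i,\omega}$ contain the block $(\tau_i,0,f_i,w,0\cdots0)$. The hub lies in exactly the accepting tiles. Therefore
$$|\Omega|^nu_i\le1\quad(1\le i\le4),\qquad\sum_i\gamma_iN_iu_i=1.\tag{7}$$
These relations imply (6).

*Step 5: sufficiency.* If (6) holds, set every $u_i$ equal to $1/\sum_j\gamma_jN_j$. Then (7) holds. Weight the tiles as in Step 4, so that every forced block has load 1.

A block that is not forced lies in no tile $E_{i,\omega}$. If it has $e=1$, its load is at most $u_i\le1$. If it has $e=0$, only the tiles $T_{i,\omega}$ contribute, and a nonzero load arises in one of four ways:

- The block has $f=f_i$ and $\tau=\tau_i$. Its load is at most $|\Omega|^nu_i$.
- The block has $f=f_i$ and $\tau=0\mathsf z\ne\tau_i$. Its load is at most $\gamma_iN_iu_i$.
- The block has $f=0000$ and $\tau=0\mathsf z$. Its load is at most $\sum_i\gamma_iN_iu_i$.
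- The block has $f=0000$ and $\tau=\tau_i$ with $i\in\{1,4\}$. Its load is at most $N_iu_i$.

By (7), each bound is at most 1. Finally, the letter counts of nonempty words range over all nonzero vectors $\mathbf n$. ∎

### D. Proof of Lemma 3

Take a feasible test channel for $\mathtt R_{O_N}(D)$. Let $D'\le D$ be the average expected value of the first term in (1). For each action, two source letters have loss 0 and four have loss 1. The maximum-entropy inequality therefore gives
$$H(X^N\mid Y_0,Y^N)\le N\big(1+h(D')+D'\big),$$
with equality only if the conditional law of $X^N$ is $W_{D'}^{\otimes N}(\cdot\mid Y^N)$. The right side is strictly increasing for $D'\in[0,\frac12]$, and $H(X)=\frac52$. Hence $\mathtt R_{O_N}(D)\ge R_0(D)$.

Suppose that $R(D)=R_0(D)$. By Lemma 1, $\mathtt R_{O_N}(D)=R_0(D)$, and the minimum is attained by compactness. A minimizer must have $D'=D$, so it pays no switching cost. Its backward channel must be $W_D^{\otimes N}$. The law of $Y^N$ is then the required one.

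Conversely, such a law, with a constant $Y_0$, defines a test channel with information $NR_0(D)$ and total distortion at most $ND+c$. Lemma 1 gives $R(D+2c/N)\le R_0(D)$ for all $N$. Right-continuity completes the proof. ∎

### E. Proof of Theorem 3

Take $\Sigma=\{0,1\}$ and $\mathsf z=1$, and let $q$ be uniform. For $0<t<1$, let $D(t)$ be given by (2), and put
$$g(t)=\frac{t}{1+t+t^2}.$$
Both maps are computable and have positive derivatives. So $\mathcal O=\{g(t):D(t)\notin C\}$ is effectively open. Take $\mathcal L$ from Proposition 2, and an automaton for $\mathcal L^*$ as in Section IV-C.

*The instance.* A *round* consists of an edge of the automaton, three guesses $s_1,s_2,s_3\in\{0,1\}$, and three stakes. The guesses $s_2,s_3$ are arbitrary. The label of the edge determines the rest:

| label | $s_1$ | $(k_1,k_2,k_3)$ |
|---|---|---|
| letter $a$ | $a$ | $(2,1,0)$ |
| $\diamond$ | $0$ | $(1,2,0)$ |
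| $*$ | $0$ | $(0,1,2)$ |

An action is a round together with a *phase* $j\in\{1,2,3\}$. It has guess $s_j$ and stake $k_j$. A move is free if it advances the phase within one round, or if it goes from phase 3 to phase 1 of a round whose edge continues the path.

Fix $t$, and let $W(\cdot\mid y)$ flip the guess $s(y)$ with probability $\epsilon_{k(y)}$. Consider the following condition.

**(M)** For every $N$, some law on free sequences of $N$ complete rounds produces the uniform law on $\{0,1\}^{3N}$ through $W$.

*Condition (M) holds if and only if $D(t)\in C$.* In a round labelled $\sigma$, the first output bit has the law of $\mu_\sigma$ passed through a binary symmetric channel with crossover probability $\epsilon_2$. This is immediate for letters and for $*$. For $\diamond$, it follows from the identity
$$\frac{g+t^2}{(1+g)(1+t^2)}=\frac t{1+t},\qquad g=g(t).$$
That channel is invertible and preserves $q$. Discarding the second and third bits therefore turns (M) into the mixture condition of Lemma 2. Conversely, the mixture condition gives (M) when all guesses $s_2,s_3$ are independent fair bits. Lemma 2 and Proposition 2 prove the claim.

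*Achievability.* Write $D=D(t)$. Under (M), the joint law has information $3NR_*(D)$ and total distortion at most $3ND+5$. Lemma 1 and right-continuity give $R(D)\le R_*(D)$.

*Converse.* Put $\beta=\log(1/t)$, $Z_k=1+t^k$ and $\bar Z=(Z_0Z_1Z_2)^{1/3}$. Then
$$R_*(D)=1-\log\bar Z-\beta D,\qquad Z_k/\bar Z\le2/(1+t^2)\le1/t .$$
For a code of length $n$ and rate $R'$, let $v$ be the number of moves within $Y^n$ that are not free. The sequence splits into $v+1$ free stretches. Each consists of complete rounds and at most four other steps, so
$$\sum_i\log Z_{k(Y_i)}\le n\log\bar Z+4\beta(v+1).$$
Let $\kappa_n$ be the expected relative entropy of $P_{X^n|Y^n}$ with respect to $W^{\otimes n}(\cdot\mid Y^n)$. Explicitly,
$$\kappa_n=-H(X^n\mid Y^n)+\sum_i\mathbb E\Big[\beta k(Y_i)\mathbf 1\{X_i\ne s(Y_i)\}+\log Z_{k(Y_i)}\Big].$$
Let $D'$ be the expected average distortion of the code. We have $nR'\ge n-H(X^n\mid Y^n)$, and each move counted by $v$ costs 5. Hence
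$$n(R'+\beta D')\ge n\big(R_*(D)+\beta D\big)+\kappa_n+\beta(\mathbb Ev-4).\tag{8}$$
This proves $R(D)\ge R_*(D)$.

Now suppose that $R(D)=R_*(D)$. By (8), there are codes with $n\to\infty$, $\kappa_n=o(n)$ and $\mathbb Ev=o(n)$. Let $\Pi$ be the sequence of phases. It is determined by the first phase, the times of the moves that are not free, and the phases at those times. Thus $H(\Pi)=o(n)$.

Fix $N$, and cut time into $m=\lfloor n/(3N+2)\rfloor$ intervals of length $3N+2$. In each interval, select a window of $3N$ steps. The window starts at offset 0, 2 or 1 according as the first phase in the interval is 1, 2 or 3. The positions of the windows are functions of $\Pi$, and hence of $Y^n$. Let $(X',Y')$ be the contents of a uniformly chosen window.

Relative entropy with respect to a product law is superadditive over disjoint sets of coordinates, and relative entropy is convex. We obtain three bounds:

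- The expected relative entropy of $P_{X'|Y'}$ with respect to $W^{\otimes3N}(\cdot\mid Y')$ is at most $\kappa_n/m$.
- The relative entropy of $P_{X'}$ with respect to the uniform law is at most $I(X^n;\Pi)/m\le H(\Pi)/m$.
- Except with probability at most $\mathbb Ev/m$, the word $Y'$ is a free sequence of $N$ complete rounds.

All three bounds tend to zero. By Pinsker's inequality, any limit point of the law of $Y'$ satisfies (M) for this $N$. Since $N$ was arbitrary, $D\in C$. ∎
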